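# Learning a Metric from Rankings and Linearly Many Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an unknown metric on $n$ points, each of which ranks the others by distance and can be asked, at a cost, for individual distances. We show that $\Theta(n\varepsilon^{-1}\log\varepsilon^{-1})$ such queries are necessary and sufficient to determine *all* pairwise distances within a factor $1+\varepsilon$, for $\varepsilon\le 1/8$ and $n\ge\varepsilon^{-2}$. The upper bound is deterministic and holds for every metric, whatever its dimension or aspect ratio. For fixed $\varepsilon$, randomized variants ask each point $O(1)$ questions in expectation, or $O(\log\log n)$ with high probability, where the previous general reduction asked $O(\log^2 n)$. We also treat inaccurate rankings, and obtain distortion $1+\varepsilon$ for clustering under any monotone norm.

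## 1. Introduction

In learning from ordinal data, each point of a dataset lists the other points from nearest to farthest, while the distances behind these lists stay hidden. Such data arise when similarity is judged by people, who find it easier to order alternatives than to score them. Examples include psychometric scaling (Shepard, 1962), the elicitation of a metric for individual fairness (Ilvento, 2020), and the clustering of agents who rank one another (Burkhardt et al., 2024).

Neither rankings nor a few distances determine a general metric. From rankings alone, $k$-median cannot be approximated within any bounded factor for $k\ge3$ (see Pulyassary and Swamy, 2025). Without rankings, approximating all distances within a constant factor takes $\Omega(n^2)$ distance queries (Mathieu and Zhou, 2013). This paper asks what the two kinds of information achieve together: *given the rankings, how many distances must be measured to know all of them approximately?*

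Any answer reduces ordinal problems to their numerical counterparts, since standard algorithms can be run on the recovered metric. Pulyassary and Swamy (2025) asked for a query-efficient reduction of this kind, and gave one that puts $O(\log^2 n)$ queries to each point. It needs an estimate of the optimal clustering cost, and approximates only the distances within a polynomial range of that estimate. The optimal number of queries remained unknown.

Our results are threefold. First, we recover every distance of every metric within a factor $1+\varepsilon$ using $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ queries. For fixed $\varepsilon$, the average point answers fewer questions than one binary search of its ranking would take. Second, we prove a matching lower bound, including the factor $\log\varepsilon^{-1}$. Third, we show that the same budget suffices when each point misjudges distances by a factor of up to $1+\eta$, with an additional loss of $(1+\eta)^{2\log^* n}$ in accuracy.

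Section 2 reviews earlier work. Section 3 sets up the model and states the lower bound. Section 4 develops the algorithm, Section 5 treats inaccurate rankings, and Section 6 gives applications. Proofs appear in the appendices.

## 2. Related Work

Ordinal data determine a dense Euclidean sample up to similarity in the large-sample limit (Kleindessner and von Luxburg, 2014). We assume no geometry beyond the triangle inequality. Given a numerical proxy metric of bounded doubling dimension, all distances can be approximated with a number of queries per point that is exponential in that dimension and logarithmic in the aspect ratio (*Clustering in a Bi-metric Framework*, Theorem E.1). Our bounds involve neither quantity.

Binary search is the usual way of attaching values to a ranking (Ilvento, 2020; Amanatidis et al., 2021). Particular objectives need less information. For minimum spanning trees, Ghassemi et al. (2026) obtain distortion $O(\log^* n)$ from $O(n)$ comparisons of edges, a weaker type of query than ours. For $k$-center, Burkhardt et al. (2024) implement an approximate farthest-first traversal with $2k$ queries. Our Lemma 1 is a variant of their traversal. It maintains a packing with point-dependent radii that is checked on rankings, a device also found in the rank nets of Karbasi et al. (2012).

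Our threshold routine is related to search in partial orders. Linial and Saks (1985) showed that an unknown down-set can be found with a number of queries logarithmic in the number of down-sets. In counting stable matchings, Karlin et al. (2018) and Palmer and Pálvölgyi (2021) proved $2^{O(n)}$ bounds on the down-sets of posets similar to the one that rankings induce on pairs. A linear total for a *single* threshold is thus close to known results, and Lemma 2 shares with the last paper the idea of revealing chains in random order. We give efficient routines that also control the work of individual points, and show how to handle all thresholds of a metric at linear cost.

The closest result is the reduction of Pulyassary and Swamy (2025). We remove both of its logarithmic factors from the total query count, as well as its restriction on the range of distances.

## 3. Definitions and Preliminaries

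### 3.1. Rankings and Distance Queries

Let $X$ be a set of $n\ge4$ points with an unknown metric $d$. We write $\log$ for the logarithm to base 2.

**Rankings.** For each $x\in X$ we are given a list of $X\setminus\{x\}$ in nondecreasing order of distance from $x$. Ties are broken arbitrarily and are not reported.

**Distance Oracle.** An algorithm may ask a point $x$ for the value $d(x,y)$ for any $y$. Queries may depend on earlier answers. The *load* of $x$ is the number of queries it answers.

**Objective.** For $0<\varepsilon\le1/2$, an *$\varepsilon$-reconstruction* is a metric $\hat d$ such that

$$d(x,y)\le\hat d(x,y)\le(1+\varepsilon)\,d(x,y)\qquad\text{for all }x,y\in X.$$

We write $K=\varepsilon^{-1}\log\varepsilon^{-1}$.

### 3.2. A Lower Bound

**Theorem 1.** *Let $\varepsilon\le1/8$ and $n\ge1/\varepsilon$. Any algorithm that outputs an $\varepsilon$-reconstruction of every $n$-point metric with probability at least $2/3$ makes, on some instance,*

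$$\Omega\Big(\frac n\varepsilon\,\log\min\Big\{\frac1\varepsilon,\ 2\varepsilon n\Big\}\Big)$$

*queries in expectation. This is $\Omega(nK)$ whenever $n\ge\varepsilon^{-1-\gamma}$ for a fixed $\gamma>0$.*

The construction, given in Appendix A, places groups of points along a line and adds small perturbations to their distances. At separation $\delta\lesssim1/\varepsilon$, each point can hide about $1/(\varepsilon\delta)$ bits without changing its ranking. Summing over $\delta$ produces the logarithm.

## 4. An Optimal Reconstruction Algorithm

A direct method searches every ranking for every power of $1+\varepsilon$. It pays $\log n$ queries per search, and the number of searches grows with the range of distances. We remove these two costs separately.

### 4.1. Nets from One Query per Point

**Lemma 1.** *With at most one query per point, one can deterministically compute $\rho:X\to(0,\infty]$, infinite at exactly one point, such that for every $\delta>0$ the set $N(\delta)=\{x:\rho(x)>\delta\}$ satisfies:*

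*(a) distinct points of $N(\delta)$ are more than $\delta/2$ apart;*

*(b) every point of $X$ is within $2\delta$ of $N(\delta)$.*

Appendix B gives the proof. To estimate distances of order $\Delta$, we will replace points by their representatives in a net of scale about $\varepsilon\Delta$. Net points with $\rho\gg\Delta$ are far apart, so any other point is near at most one of them, and its ranking tells which one. Only points with $\varepsilon\Delta\lesssim\rho\lesssim\Delta$ need to be searched. Each point is therefore searched at only $O(\log\varepsilon^{-1})$ dyadic scales.

### 4.2. Locating a Threshold in All Rankings

Fix $Y\subseteq X$ and $t>0$, and restrict the rankings to $Y$. Call a pair *short* if its distance is at most $t$, and *long* otherwise. The task Split$(Y,t)$ is to find all short pairs, querying only points of $Y$.

The *cut* of $y$ is the boundary between the short and long entries of its ranking. After each query we *propagate* labels until nothing changes: an entry before a short entry is short, an entry after a long entry is long, and a pair has the same label in both of its rankings. Let $I_y$ be the set of unlabelled entries of $y$'s ranking. Then

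- $x\in I_y$ if and only if $y\in I_x$;
- $I_y$ is an interval, and it contains all entries between any of its members and the cut.

Binary search labels all of $I_y$ with at most $\lceil\log(|I_y|+1)\rceil$ queries to $y$. The saving comes from symmetry: a finished search reveals one label in *every* other ranking.

> **Algorithm 1** Split$(Y,t)$
>
> 1. For each $y\in Y$, in uniformly random order, label $I_y$ by binary search and propagate.
> 2. Return the short pairs.

**Lemma 2.** *In Algorithm 1, every point has expected load less than $2$.*

The random order can be replaced by a greedy one.

**Lemma 3.** *Split$(Y,t)$ can be performed deterministically with at most $56|Y|$ queries.*

In both routines, the first points to be searched answer about $\log|Y|$ queries. A third routine spreads this work.

**Lemma 4.** *Split$(Y,t)$ can be performed so that, with probability at least $1-2|Y|n^{-4}$, every point has load $O(\log\log n)$.*

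These lemmas are proved in Appendices C, D and E. All three routines run in polynomial time and always return the correct answer.

### 4.3. The Algorithm and Its Complexity

For an integer $i$, put $N_i=N(2^i)$. Let $p_i(x)=x$ if $x\in N_i$, and otherwise let $p_i(x)$ be the first point of $N_i$ in the ranking of $x$.

> **Algorithm 2** Reconstruct$(\varepsilon)$
>
> Compute $\rho$ by Lemma 1. Set $h=\lceil\log(32/\varepsilon)\rceil$, and start with the empty graph on $X$.
>
> For each integer $i$ such that $Z_i=N_i\setminus N_{i+h+5}$ is nonempty, set $\Delta=2^{i+h}$ and do the following.
>
> 1. Join each $x\notin N_i$ to $p_i(x)$ by an edge of length $4\cdot2^i$.
> 2. Ask each $u\in Z_i$ for its distance to $p_{i+h+5}(u)$, and join the two by an edge of that length.
> 3. For $\tau=j\varepsilon\Delta/2$, $j=1,\dots,\lceil6/\varepsilon\rceil$, join each pair returned by Split$(Z_i,\tau)$ by an edge of length $\tau$.
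>
> Return the shortest-path metric $\hat d$ of the graph.

**Theorem 2.** *An $\varepsilon$-reconstruction of any metric can be computed in time polynomial in $n$ and $1/\varepsilon$, with any one of the following guarantees:*

*(a) the algorithm is deterministic and makes $O(nK)$ queries;*

*(b) every point has expected load $O(K)$;*

*(c) with probability at least $1-1/n$, every point has load $O(K\log\log n)$.*

Appendix F contains the proof. Together with Theorem 1, part (a) shows that the deterministic and randomized query complexities are both $\Theta(n\varepsilon^{-1}\log\varepsilon^{-1})$ for $\varepsilon\le1/8$ and $n\ge\varepsilon^{-2}$. In this range, (b) is also optimal, and (c) is optimal up to the factor $\log\log n$.

## 5. Inaccurate Rankings

So far, two points have agreed exactly on the distance between them. Suppose instead that each $x$ has *perceived* distances $d_x(y)$, fixed in advance and subject only to

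$$d(x,y)\le d_x(y)\le\beta\,d(x,y),\qquad\beta=1+\eta\le2, \tag{1}$$

where $\eta$ is known. The point $x$ ranks by $d_x$ and answers queries with $d_x$.

Each transfer of a label between two rankings can now lose a factor $\beta$, so unlimited propagation is unsafe. We therefore process the points in random batches of rapidly increasing size, and let a point use labels only from earlier batches. It turns out that $\log^* n$ batches keep the expected load constant, where $\log^*$ is the iterated logarithm.

**Theorem 3.** *Under (1), there is an algorithm in which every point has expected load $O(K)$ and whose output always satisfies*

$$d\le\hat d\le(1+\varepsilon)(1+\eta)^{2\log^* n}\,d.$$

The routine and its analysis are in Appendix G. The exponent is at most $10$ for $n\le2^{65536}$.

## 6. Applications

Consider a minimization problem whose feasible solutions $S$ do not depend on the metric. Assume that its cost $f(S,d)\ge0$ is nondecreasing in $d$, and that $f(S,\lambda d)\le\lambda^z f(S,d)$ for all $\lambda\ge1$.

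**Corollary 1.** *If $\hat d$ is an $\varepsilon$-reconstruction, any $\alpha$-approximate solution for $\hat d$ is $\alpha(1+\varepsilon)^z$-approximate for $d$.*

Indeed, if $S^*$ is optimal for $d$, then

$$f(S,d)\le f(S,\hat d)\le\alpha f(S^*,\hat d)\le\alpha(1+\varepsilon)^z f(S^*,d).$$

The queries do not depend on $f$. One set of answers thus gives distortion $1+\varepsilon$ for spanning trees, tours, matchings, facility location, and $k$-clustering for every $k$ and every monotone norm of the assignment costs. For NP-hard objectives, a polynomial-time solver contributes its own approximation factor.

Burkhardt et al. (2024) asked for low distortion under norm-based clustering objectives. Pulyassary and Swamy (2025) treated the sum of the $\ell$ largest costs, obtaining constant distortion with load $O(\log k\log n)$. For fixed $\varepsilon$, Theorem 2(c) gives distortion $1+\varepsilon$ for all monotone norms with load $O(\log\log n)$. For small $k$, both papers also give objective-specific bounds that can be smaller than ours, and these are not superseded.

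For facility location, Burkhardt et al. showed that constant distortion takes $\Theta(n)$ queries. By Theorem 2(a), the same order suffices for every fixed distortion above $1$.

## 7. Conclusion

Rankings reduce the cost of learning an arbitrary metric from quadratic to $\Theta(n\varepsilon^{-1}\log\varepsilon^{-1})$ distance queries. We do not know whether the factor $\log\log n$ in the maximum load is necessary, nor whether the exponent $2\log^* n$ in Theorem 3 can be made constant.

## A. Proof of Theorem 1

Let $m=\lfloor1/(8\varepsilon)\rfloor$, $P=\lfloor n/m\rfloor$ and $R=\min\{m,\lfloor P/2\rfloor\}$. Take points $(a,i)$ with *position* $a\in\{0,\dots,P-1\}$ and index $i\in\mathbb Z_m$. Give the remaining $n-Pm$ points position $0$ and no index.

For $1\le\delta\le R$, put $k_\delta=\lfloor m/\delta\rfloor$. Call the pair $\{(a,i),(a+\delta,i+s)\}$ *hidden, of type $(\delta,s)$*, if $\lfloor a/\delta\rfloor$ is even and $0\le s<k_\delta$. Give each hidden pair an independent uniform bit $\sigma$. For distinct points whose positions differ by $\delta\ge0$, set

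$$d=\begin{cases}\delta+1+\dfrac{2s+\sigma}{2k_\delta}&\text{for a hidden pair of type }(\delta,s),\\[2mm] \delta+2&\text{otherwise.}\end{cases}$$

This is a metric, because it is the sum of a line pseudometric and a symmetric function with off-diagonal values in $[1,2]$.

**The rankings reveal nothing.** By the parity condition, each point belongs to at most one hidden pair of each type. Let every point rank the others first by $\delta$ and then by $s$, placing non-hidden pairs last within each $\delta$ in a fixed order. These rankings are consistent with $d$ for all values of the bits.

**A reconstruction determines every bit.** The two possible lengths of a hidden pair differ by $1/(2k_\delta)\ge4\varepsilon\delta$, and the smaller is at most $\delta+2\le3\delta$. Their ratio exceeds $1+\varepsilon$, so no estimate is valid for both.

**Counting.** For $\delta\le R$, at least half of the $P-\delta\ge P/2$ possible values of $a$ have $\lfloor a/\delta\rfloor$ even. Since $k_\delta\ge m/(2\delta)$ and $Pm\ge n/2$, the number of hidden pairs is

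$$M\ge\sum_{\delta=1}^R\frac P4\cdot m\cdot\frac m{2\delta}\ge\frac{nm}{16}\ln(R+1).$$

Here $m\ge1/(16\varepsilon)$. Moreover, $m+1\ge\max\{2,1/(8\varepsilon)\}\ge\varepsilon^{-1/4}$ and $\lfloor P/2\rfloor+1\ge n/(2m)\ge4\varepsilon n$. So $M$ has the order claimed in the theorem.

Let $q$ be the probability that the algorithm queries every hidden pair. Given its coins and the answers it receives, an unqueried bit remains uniform. Its success probability is therefore at most $q+(1-q)/2$, which forces $q\ge1/3$. The expected number of queries is at least $M/3$ on the random instance, and hence on some fixed instance. □

## B. Proof of Lemma 1

We argue under (1), so that the lemma also applies in Section 5. The exact model is the case $\beta=1$.

Maintain a set $F$ of selected points and a disjoint set $W$ of waiting points. Initially $F=\{x_1\}$ for an arbitrary $x_1$, $\rho(x_1)=\infty$, and $W=\emptyset$. When a point $q$ enters $W$, its *parent* is fixed as its first-ranked point of $F$, and we ask $q$ for the distance $r(q)$ to this parent. We say that $q$ *shadows* the points it ranks before its parent. Repeat the following until $F=X$.

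1. While some point outside $F\cup W$ is shadowed by no member of $W$, add one such point to $W$.
2. Move a point $q\in W$ with the largest $r(q)$ to $F$. Let $\rho(q)$ be the minimum of $r$ over all points moved so far, including $q$.

If $F\ne X$, then $W$ is nonempty after step 1. Each point enters $W$ at most once, so it answers at most one query.

We claim that $\beta\,d(q,F)\ge r(q)$ for as long as $q$ waits. This holds on entry, by the choice of parent. If $q$ and $q'$ wait at the same time, the earlier one does not shadow the later one, so

$$\beta\,d(q,q')\ge\min\{r(q),r(q')\}.$$

Moving a point with the largest $r$ therefore preserves the claim for all the others.

For (a), let $x,x'\in N(\delta)$, with $x'$ selected later. The claim gives $\beta\,d(x,x')\ge r(x')\ge\rho(x')>\delta$, and $\beta\le2$.

For (b), note that $N(\delta)$ is a prefix of the selection order. If it is not all of $X$, let $q$ be the next point selected, so that $r(q)=\rho(q)\le\delta$. Just before $q$ moves, $F=N(\delta)$ and every waiting point has $r\le\delta$. Waiting points are thus within $\delta$ of $F$. Every other point outside $F$ is shadowed, and so is within $\delta$ of a waiting point. □

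## C. Proof of Lemma 2

Generate the order from independent uniform arrival times in $[0,1]$. Fix $y$ and condition on its time $u$. Every other point arrives earlier with probability $u$, independently, and the cut of $y$ does not depend on the times.

At the turn of $y$, its pairs with earlier points are already labelled. So $I_y$ extends from the cut, in each direction, no farther than the first earlier point. Its size is stochastically dominated by the number of failures before the second success in trials with success probability $u$. For an integer $a\ge1$, this gives

$$\Pr(|I_y|\ge a)\le\int_0^1\big[(1-u)^{a+1}+(a+1)u(1-u)^a\big]\,du=\frac2{a+2}.$$

The search takes $j$ or more queries only if $|I_y|\ge2^{j-1}$. The expected load is therefore at most

$$\sum_{j\ge1}\frac2{2^{j-1}+2}<\frac23+\frac12+\frac13+\frac15+\frac14<2.\qquad\square$$

## D. Proof of Lemma 3

Write $D_x=|I_x|$. Call $y\in I_x$ *central for $x$* if at most $3D_x/4$ entries of $I_x$ lie on each side of it. The central entries occupy the integer positions in $[D_x/4,\,3D_x/4+1]$, so there are at least $D_x/2$ of them. Define

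$$G(y)=\sum_{x:\ y\text{ is central for }x}D_x^{-1/2}.$$

Then $\sum_yG(y)\ge\frac12\sum_x\sqrt{D_x}$, and $G(y)=0$ when $D_y=0$. As long as some pair is unlabelled, there is thus a point $y$ with $D_y\ge1$ and $G(y)\ge\frac12\sqrt{D_y}$. The routine picks such a point, labels $I_y$ by binary search, propagates, and repeats. The step costs at most $\lceil\log(D_y+1)\rceil\le2\sqrt{D_y}\le4G(y)$ queries.

Consider the potential $\Phi=\sum_x\varphi(D_x)$, where $\varphi(0)=0$ and $\varphi(D)=2-D^{-1/2}$ for $D\ge1$. No term ever increases. If $y$ is central for $x$, the step reduces $D_x$ to at most $3D_x/4$. This lowers $\varphi(D_x)$ by at least

$$\big(\sqrt{4/3}-1\big)D_x^{-1/2}\ge\tfrac17D_x^{-1/2}.$$

Hence $\Phi$ drops by at least $G(y)/7$, which is at least $1/28$ of the cost of the step. Since $0\le\Phi\le2|Y|$, the total cost is at most $56|Y|$. □

## E. Proof of Lemma 4

Let $\Lambda=5\ln n$. The routine runs in phases. A phase starts with a bound $s$ on all the sizes $|I_x|$, sets $g=\lceil\sqrt{s\Lambda}\rceil$, and has two rounds.

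1. Each $y$ with $I_y\ne\emptyset$ is asked for its distance to an independent uniform entry of $I_y$. Labels are propagated once all answers are in.
2. Each remaining interval $I_x$ is divided into consecutive blocks of $4g$ entries, leaving a remainder of fewer than $4g$. By bipartite matching, we choose a representative in every block, so that all representatives over all $x$ are distinct points. If $y$ represents a block of $I_x$, we ask $y$ for $d(x,y)$. Labels are then propagated.

A phase adds at most $2$ to any load. If the representatives exist, each new interval contains none of them, so it has fewer than $8g$ entries. If they do not exist, we finish at once by binary search.

**Existence of representatives.** Condition on the state at the start of the phase. For the analysis only, let $C_y$ consist of the last $g$ short entries and the first $g$ long entries of $y$'s ranking, taking all entries of a kind if there are fewer than $g$. Call $y\in I_x$ *deep for $x$* if $x\notin C_y$.

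Suppose $I_x$ has at least $g$ deep short entries, and let $y_1,\dots,y_g$ be the last $g$ of them. In the ranking of $y_j$, the entry $x$ is short and unlabelled, and it precedes the last $g$ short entries. Those $g$ entries therefore all belong to $I_{y_j}$. With probability at least $g/s$, the point $y_j$ is asked about one of them in round 1. In that case $\{x,y_j\}$ becomes labelled, and so does everything before $y_j$ in the ranking of $x$.

These events are independent over $j$. Except with probability $e^{-g^2/s}\le n^{-5}$, fewer than $g$ deep short entries remain in $I_x$. The same argument applies to long entries. So with probability at least $1-2|Y|n^{-5}$, every $I_x$ has fewer than $2g$ deep entries after round 1.

On this event, join each block to its entries that are not deep. Every block has more than $2g$ neighbours. A point $y$ is joined to at most one block for each $x\in C_y$, and to no others, so it has at most $2g$ neighbours. Hall's theorem now provides the representatives.

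**Number of phases.** Start with $s_0=n$ and put $s_{j+1}=8\lceil\sqrt{s_j\Lambda}\rceil\le16\sqrt{s_j\Lambda}$. By induction, $s_j\le256\Lambda\,n^{2^{-j}}$. After $\lceil\log\log n\rceil$ successful phases, all intervals have at most $512\Lambda$ entries, and each point finishes by binary search with $O(\log\log n)$ queries. There are at most $n$ phases, so a union bound gives the stated probability. □

## F. Proof of Theorem 2

We prove correctness in a form that also covers Section 5. Call an implementation of Split$(Y,t)$ *$\kappa$-accurate* if it returns every pair with $d\le t/\kappa$ and only pairs with $d\le\kappa t$.

**Lemma 5.** *Assume (1), and let Split be $\kappa$-accurate with $\kappa\ge\beta$. In step 3 of Algorithm 2, call Split$(Z_i,\kappa\tau)$ and give the resulting edges length $\kappa^2\tau$. Then $d\le\hat d\le\kappa^2(1+\varepsilon)d$.*

*Proof.* By Lemma 1(b) and (1), $d(x,p_i(x))\le2\beta\cdot2^i\le4\cdot2^i$. So no edge added in step 1 is shorter than the distance between its endpoints. The same holds in step 2 by (1), and in step 3 by $\kappa$-accuracy. The triangle inequality gives $\hat d\ge d$.

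For the upper bound, fix $x\ne y$ and choose $i$ so that $\Delta=2^{i+h}$ satisfies $\Delta<d(x,y)\le2\Delta$. Let $u=p_i(x)$ and $v=p_i(y)$. Then

$$|d(u,v)-d(x,y)|\le8\cdot2^i\le\varepsilon\Delta/4,$$

and in particular $0<d(u,v)<3\Delta$. Points of $N_{i+h+5}=N(32\Delta)$ are more than $16\Delta$ apart, so at least one of $u,v$, say $u$, lies in $Z_i$. The algorithm therefore processes scale $i$.

Suppose first that $v\in N_{i+h+5}$. Every other point $v'$ of that net has

$$d_u(v')\ge d(u,v')>13\Delta>d_u(v).$$

Hence $v=p_{i+h+5}(u)$, and step 2 joins $u$ and $v$ by an edge of length at most $\beta\,d(u,v)$.

Suppose instead that $v\in Z_i$. Some threshold of step 3 satisfies $d(u,v)\le\tau\le d(u,v)+\varepsilon\Delta/2$. The corresponding call returns $\{u,v\}$, which gets an edge of length $\kappa^2\tau$.

In either case, combining this edge with those of step 1 gives

$$\hat d(x,y)\le\frac{\varepsilon\Delta}4+\kappa^2\Big(d(x,y)+\frac{\varepsilon\Delta}4+\frac{\varepsilon\Delta}2\Big)\le\kappa^2(1+\varepsilon)\,d(x,y).\qquad\square$$

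Taking $\beta=\kappa=1$ shows that Algorithm 2 returns an $\varepsilon$-reconstruction.

A point $x$ belongs to $Z_i$ exactly when $2^i<\rho(x)\le2^{i+h+5}$, which holds for at most $h+5$ values of $i$. It therefore takes part in at most

$$K'=(h+5)\lceil6/\varepsilon\rceil=O(K)$$

calls to Split, and answers at most $h+6$ other queries. At most $n(h+5)$ scales are processed, so the running time is polynomial. Parts (a) and (b) now follow from Lemmas 3 and 2, respectively.

For (c), if $K'\ge n$ we simply query all pairs, with load less than $K'$. Otherwise, the sets passed to Split have total size at most $n^2$. By Lemma 4, all calls meet their load bound except with probability $2n^{-2}\le1/n$. □

## G. Proof of Theorem 3

Let $w_0=1$ and $w_{j+1}=2^{w_j}$, and let $r=\log^* n$ be the least index with $w_r\ge n$. By Lemma 5 and the count of calls in Appendix F, it suffices to give a $\beta^r$-accurate Split$(Y,t)$ in which every point has constant expected load.

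**The routine.** Assign each point of $Y$ independently to a batch in $\{1,\dots,r\}$, with $\Pr(\text{batch}\le b)=w_{r-b}^{-2}$. Process the batches in increasing order. Each point $y$ chooses a prefix $S_y$ of its ranking of $Y\setminus\{y\}$, as follows.

Call a point $z$ from an earlier batch a *hint*, and call it *positive* if $y\in S_z$. Let $A$ be the prefix of $y$'s ranking that ends at the last positive hint, or the empty prefix if there is none. Let $J$ consist of the entries after $A$ and before the next hint, or up to the end of the ranking if no hint follows. Set

$$S_y=A\cup\{z\in J:d_y(z)\le t\}.$$

To compute $S_y$ when $J$ is nonempty, ask $y$ about the first and last entries of $J$. Run a binary search only if the first answer is at most $t$ and the last exceeds $t$. The routine returns all pairs $\{y,z\}$ with $z\in S_y$.

**Accuracy.** We show by induction on the batch $b$ of $y$ that

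$$z\in S_y\ \Rightarrow\ d_y(z)\le\beta^{b-1}t,\qquad z\notin S_y\ \Rightarrow\ d_y(z)>t/\beta^{b-1}. \tag{2}$$

This is immediate for $z\in J$, which covers the case $b=1$. If $z\in A$, let $z'$ be the last positive hint. By (1) and induction,

$$d_y(z)\le d_y(z')\le\beta\,d_{z'}(y)\le\beta^{b-1}t.$$

If $z\notin A\cup J$, let $z''$ be the first hint after $A$. It is not positive, so

$$d_y(z)\ge d_y(z'')\ge d_{z''}(y)/\beta>t/\beta^{b-1}.$$

This proves (2). Every returned pair thus has $d\le\beta^rt$. Conversely, $d(y,z)\le t/\beta^r$ implies $d_y(z)\le t/\beta^{r-1}$, and hence $z\in S_y$. The routine is $\beta^r$-accurate.

**Load.** Consider the fixed position in $y$'s ranking where $d_y$ crosses $t$, and let $L$ be the length of the maximal run without hints around it. A binary search takes place only if $J$ straddles this position, in which case $|J|\le L$. The load of $y$ is therefore at most $3+\log(L+1)$.

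If $y$ is in batch $1$, then $\log(L+1)\le\log n\le w_{r-1}$. Given that $y$ is in batch $b\ge2$, each other point is independently a hint with probability $w_{r-b+1}^{-2}$, so $\mathbb EL\le2w_{r-b+1}^2$. Jensen's inequality gives

$$\mathbb E\log(L+1)\le2+2w_{r-b}\le4w_{r-b}.$$

Batch $b$ has probability at most $w_{r-b}^{-2}$, so the expected load is at most $3+4\sum_{j\ge0}1/w_j<11$. □
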